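# When does a penalty end the R and D cycles induced by an incremental tax incentive?

Claude

*Autonomous unpublished manuscript*

A firm receives a credit on R and D spending above a weighted average of its last $m$ expenditures, and pays a penalty, at a higher rate, on spending below it. If the weights do not increase with age, every optimal spending sequence has finite total variation and therefore converges. This holds for every memory, every discount factor and every bounded upper semi-continuous profit function on a compact interval, with bounds independent of the profit function. Cycles can survive any penalty if the oldest period weighs enough. For $m=2$ the exact threshold is found.

dynamic programming * turnpike * investment * taxation * reference effects

## 1. Introduction

An incremental tax credit rewards the research and development expenditures (RDE) that exceed an average of the firm's own past expenditures. L'Écuyer, Haurie and Hollander [7] showed that such a credit can make RDE oscillate, and computed a five-period cycle for the three-year average then used in the United States. They also found a remedy when the memory is one period. If decreases are penalized at a rate $\delta$ at least equal to the credit rate $\gamma$, then a constant sequence is optimal, whatever the shape of the profit function. Their analysis of the penalty stops at one period.

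We ask whether the remedy works for a longer memory, where the firm may be in the middle of a cycle when the penalty is introduced. The answer depends on the weights in the average. If $\delta>\gamma$ and the weights do not increase with age, every optimal sequence converges. This covers the ordinary moving average. If the oldest period weighs more than each of the others, however slightly, a sufficiently impatient firm with a suitable profit function cycles forever.

The closest earlier results are of three kinds. Incremental schemes and their ratchet effects are also studied in [6] and, for linear incentives, in [12].

In pricing, the counterpart of $\delta>\gamma$ is loss aversion, and the payoffs differ from ours. Convergence is known, under regularity conditions on demand, for exponentially smoothed reference prices [5, 10] and for the peak-end rule [9]. Cycles arise with heterogeneous consumers [3] and when the reference is an extremum over a finite window [1]. Under exponential smoothing every history is equivalent to a constant one. In our model constant histories are the easy case (Proposition 1), and the difficulty comes from unequal expenditures leaving a finite window.

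Finally, the classical turnpike theorems [8, 11] assume concavity and little or no discounting. For small discount factors, even concave problems can have essentially arbitrary dynamics [2]. Our main theorem needs neither concavity nor patience. We know of no earlier result of this kind for a finite memory $m\ge2$.

Section 2 poses the problem and solves it for constant histories. Section 3 proves the convergence theorem. Section 4 shows that neither the penalty nor the condition on the weights can be dropped. Section 5 returns to the numerical example of [7].

## 2. Optimal RDE under a credit and a penalty

The firm chooses $a_t\in A=[0,b]$ for $t=0,1,\dots$. Its profit $f:A\to\mathbb R$ is bounded and upper semi-continuous (u.s.c.), and its discount factor is $\alpha\in(0,1)$. The weights $w_1,\dots,w_m$ are positive and sum to one. We set $w_j=0$ for $j>m$, and sums over $j$ run from $1$ to $m$. The state, the base and the increment at $t$ are
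$$x_t=(a_{t-m},\dots,a_{t-1}),\qquad r_t=\sum_j w_ja_{t-j},\qquad y_t=a_t-r_t .$$
Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Given $x_0\in A^m$ and rates $\gamma,\delta\ge0$, the firm maximizes
$$\sum_{t\ge0}\alpha^t\big(f(a_t)+h(y_t)\big),\qquad h(y)=\gamma y^+-\delta y^-. \tag{1}$$
This is a u.s.c. function on a compact product space, so optimal sequences exist. Each tail of an optimal sequence is optimal from its own initial state. We denote by $\omega$ the difference between the largest and smallest entries of $x_0$.

Define
$$W=\sum_j\alpha^jw_j,\qquad \ell=1-W,\qquad \beta_j=\sum_{i\ge0}\alpha^iw_{j+i},\qquad \tau_j=\sum_{i\ge0}w_{j+i}.$$
For any bounded sequence $(u_t)$, collecting terms gives
$$\sum_{s\ge0}\alpha^s\Big(u_{t+s}-\sum_jw_ju_{t+s-j}\Big)=\ell\sum_{s\ge0}\alpha^su_{t+s}-\sum_j\beta_ju_{t-j}, \tag{2}$$
$$\sum_{s=t}^{n-1}\Big(u_s-\sum_jw_ju_{s-j}\Big)=\sum_j\tau_j(u_{n-j}-u_{t-j}). \tag{3}$$
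Taking $u\equiv1$ in (2) gives $\sum_j\beta_j=\ell/(1-\alpha)$.

The increments control the changes $d_t=a_t-a_{t-1}$. Indeed $y_t=\sum_j\tau_jd_{t+1-j}$, and the polynomial
$$\sum_j\tau_j\zeta^{j-1}=\Big(1-\sum_jw_j\zeta^j\Big)\Big/(1-\zeta)$$
has no zero in $|\zeta|\le1$. To see this, note that it is positive at $\zeta=1$, while $\operatorname{Re}\sum_jw_j\zeta^j<1$ elsewhere in the disc. Its reciprocal therefore has absolutely summable coefficients. Hence there is a constant $C_w$, depending only on the weights, such that
$$\sum_{t=0}^n|d_t|\le C_w\Big(\omega+\sum_{t=0}^n|y_t|\Big)\qquad\text{for all } n. \tag{4}$$

If $\delta=\gamma$, then (2) turns (1) into $\sum_t\alpha^t(f(a_t)+\gamma\ell a_t)$ plus a constant, and a constant sequence is optimal. **We assume $\delta>\gamma$ unless stated otherwise.** Put
$$\theta=\frac{\delta+\gamma}2,\qquad\kappa=\frac{\delta-\gamma}2,\qquad F(a)=\frac{f(a)+\theta\ell a}{\kappa}.$$
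Since $h(y)=\theta y-\kappa|y|$, identity (2) shows that (1) equals $\kappa J-\theta\sum_j\beta_ja_{-j}$, where
$$J=\sum_{t\ge0}\alpha^t\big(F(a_t)-|y_t|\big). \tag{5}$$
Let $U(x_0)$ be the maximum of $J$. The class of problems (5) is invariant under $a\mapsto b-a$, so every statement about it has a mirror image.

Spending $c$ forever from state $x_t$ produces, $i$ periods later, the increment $\sum_jw_{j+i}(c-a_{t-j})$. Therefore
$$U(x_t)\ge\frac{F(c)}{1-\alpha}-\sum_j\beta_j|c-a_{t-j}|\qquad\text{for all }c\in A. \tag{6}$$

For an upper bound, introduce the $\ell$-Lipschitz function
$$G(a)=\max_{c\in A}\big(F(c)-\ell|a-c|\big)\ \ge F(a). \tag{7}$$
For $z\in A$ let
$$e_t(z)=\Big[G(z)+\ell|a_t-z|-F(a_t)\Big]+\Big[|y_t|-|a_t-z|+\sum_jw_j|a_{t-j}-z|\Big]. \tag{8}$$
Both brackets are nonnegative. They play the part of the value losses of turnpike theory [8], with $|a-z|$ replacing a linear price. Along an optimal sequence, (2) with $u_t=|a_t-z|$ gives
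$$E_t(z):=\sum_{s\ge0}\alpha^se_{t+s}(z)=\frac{G(z)}{1-\alpha}+\sum_j\beta_j|a_{t-j}-z|-U(x_t). \tag{9}$$

Finally, define
$$S=\{c\in A: F(c)=G(c)\}=\{c\in A: f(a)+\ell h(a-c)\le f(c)\ \text{ for all }a\in A\}.$$
This set is closed, because $F-G$ is u.s.c. and nonpositive.

**Proposition 1.** *Let $\delta>\gamma$ and $x_0=(c,\dots,c)$. Then some constant sequence is optimal, and the maximum of (1) is*
$$\max_{a\in A}\ \frac{f(a)+\ell h(a-c)}{1-\alpha}.$$
*Remaining at $c$ is optimal if and only if $c\in S$.*

**Proof.** By (9) with $z=c$, we have $U(x_0)\le G(c)/(1-\alpha)$. The constant sequence $a_t\equiv a$ gives $J=(F(a)-\ell|a-c|)/(1-\alpha)$. By (7) this attains the bound for some $a$, and it does so for $a=c$ exactly when $c\in S$. Converting $J$ to (1) gives the formula. ∎

For $m=1$ every history is constant, and this is the case $\delta>\gamma$ of Proposition 2 in [7].

## 3. Convergence under nonincreasing weights

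From a general history, optimal RDE need not be eventually constant or eventually monotone. For example, if $F$ is constant, the only optimal sequence is $a_t=r_t$. With two equal weights this gives $d_t=-d_{t-1}/2$. The following theorem shows that oscillations always die out.

**Theorem 1.** *Let $\delta>\gamma$ and $w_1\ge\dots\ge w_m>0$. There are constants $C<\infty$ and $\rho\in(0,1)$, depending only on $\alpha$ and the weights, such that the following hold for every bounded u.s.c. $f$, every $x_0$ and every optimal sequence.*

*(i) The sequence converges to a point $a_*\in S$, and*
$$\sum_{t\ge0}|a_t-a_{t-1}|\le C\big(\omega+|a_*-a_{-1}|\big)\le 2Cb .$$

*(ii) For every $t\ge0$,*
$$\min\Big\{\sum_{s\ge t}y_s^+,\ \sum_{s\ge t}y_s^-\Big\}\le C\rho^t\omega .$$

The sums are undiscounted. Part (ii) says that, apart from a geometrically small amount, the firm's future contains only credits or only penalties. Notice that the constants do not deteriorate as $\delta$ decreases to $\gamma$.

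The proof first identifies levels that act as barriers, and shows that oscillation across a barrier decays geometrically. Between barriers $G$ is V-shaped, and the loss (9), measured from the vertex of the V, contracts. Throughout this section the hypotheses of the theorem are in force and an optimal sequence is fixed.

Call $c\in A$ a *barrier* if $F(a)<F(c)+\ell|a-c|$ for all $a\ne c$. Let $Z$ be the closure of the set of barriers. Then $Z\subset S$.

**Lemma 1.** *The set $Z$ is nonempty. For each connected component $I$ of $A\setminus Z$ there is a vertex $z_I\in\bar I$ such that*
$$G(a)=G(z_I)+\ell|a-z_I|\qquad\text{for }a\in\bar I .$$
*Put $z(r)=z_I$ for $r\in I$, and $z(r)=r$ for $r\in Z$. Then every $r\in A$ lies in the closed interval between $z(r)$ and some $c\in Z$ with*
$$F(c)=G(z(r))+\ell|c-z(r)|. \tag{10}$$

**Proof.** The first step is the compact case of Ekeland's principle [4]. Fix $a$. The maximizers in (7) form a compact set; choose one, $c$, with the largest value of $F$. If $F(c')\ge F(c)+\ell|c'-c|$ for some $c'\neq c$, then $c'$ is a maximizer with a larger value of $F$. Hence $c$ is a barrier, and
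$$G(a)=\max_{c\in Z}\big(G(c)-\ell|a-c|\big).$$

Since $G$ is $\ell$-Lipschitz, for $a\in\bar I$ this maximum may be restricted to the endpoints of $I$ that belong to $Z$. If there are two, $G$ is the maximum of two lines of slopes $-\ell$ and $\ell$, and $z_I$ is its minimizer on $\bar I$. If there is one, $G$ is a single such line, and $z_I$ is the other endpoint. In both cases any $r\in I$ lies between $z_I$ and an endpoint $c\in Z$, which satisfies (10). For $r\in Z$, take $c=r$. ∎

**Lemma 2.** *Let $\eta_t=\max_{1\le j\le m}y^-_{t+j}$.*

*(a) If $r_t\le c<a_t$, then $F(a_t)\ge F(c)+\ell(a_t-c)$.*

*(b) If $c$ is a barrier, then $r_t\le c$ implies $a_t\le c$, and $r_t\ge c$ implies $a_t\ge c$.*

*(c) If $c$ is a barrier and $a_t>c$, then $\alpha^m\min\{\eta_t,\,w_m(a_t-c)\}\le r_t-c$.*

**Proof.** Let $c\in A$ with $v=a_t-c>0$, and replace the single term $a_t$ by $c$. This lowers $y_t$ by $v$ and raises each $y_{t+j}$ by $w_jv$. For $u\ge0$ we have $|y+u|-|y|=u-2\min(y^-,u)$. Since the replacement cannot increase $J$,
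$$\big[F(c)+\ell v-F(a_t)\big]+2\sum_j\alpha^j\min(y^-_{t+j},w_jv)\le2(r_t-c)^+. \tag{11}$$
This gives (a). For a barrier the bracket is positive, so $r_t>c$, and (c) follows. The implication $a_t>c\Rightarrow r_t>c$ and its mirror image give (b). ∎

To measure how far the state straddles a level $c$, define
$$P_t(c)=\sum_jw_j(a_{t-j}-c)^+,\qquad N_t(c)=\sum_jw_j(a_{t-j}-c)^-,\qquad L_t(c)=\min\{P_t(c),N_t(c)\}.$$
Then $P_t(c)-N_t(c)=r_t-c$ and $L_0(c)\le\omega$. Because the weights are nonincreasing,
$$P_{t+1}(c)\le P_t(c)+(a_t-c)^+,\qquad N_{t+1}(c)\le N_t(c)+(a_t-c)^-. \tag{12}$$

**Lemma 3.** *Let $k=1/(\alpha^mw_m)$ and $K=2^m(1+k)^m$. Then*
$$M_t:=\sup_{c\in Z}L_t(c)\le\Big(\frac K{K+1}\Big)^{\lfloor t/(3m)\rfloor}\omega .$$

**Proof.** By continuity in $c$, it suffices to treat a barrier $c$. Translate so that $c=0$, and omit $c$ from the notation.

If $r_t\ge0$, then $a_t\ge0$ by Lemma 2(b), so $L_{t+1}\le N_{t+1}\le N_t=L_t$. The case $r_t\le0$ is symmetric. Thus $L_t$ is nonincreasing.

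Fix $t$, and put $L=L_{t+3m}$ and $D=L_t-L$. It is enough to prove that
$$L\le KD. \tag{13}$$
We may assume $L>0$. For $t\le s\le t+3m$ put $p_s=P_s-L$ and $n_s=N_s-L$. Then $r_s^+\le p_s$ and $r_s^-\le n_s$. Moreover $p_s\le D$ when $r_s\le0$, and $n_s\le D$ when $r_s\ge0$.

We first show that
$$t\le s<t+2m\ \text{ and }\ a_s>0\quad\Longrightarrow\quad L\le2^{m-1}(D+\eta_s). \tag{14}$$
Here $r_s>0$, so (12) gives $n_{s+1}\le n_s\le D$. For $s<i\le s+m$ we have
$$a_i^-\le r_i^-+y_i^-\le n_i+\eta_s,$$
and hence $n_{i+1}+\eta_s\le2(n_i+\eta_s)$ by (12). Each of these $m$ values $a_i^-$ is therefore at most $2^{m-1}(D+\eta_s)$. Their weighted average is $N_{s+m+1}\ge L$, which proves (14).

Next, there is $t_1\in[t,t+m-1]$ with $r_{t_1}\le0$, since otherwise Lemma 2(b) would give $N_{t+m}=0$. Thus $p_{t_1}\le D$. For $t_1\le s<t_1+m$, consider the inequality
$$a_s^+\le k\,r_s^+. \tag{15}$$
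Whenever it holds, $a_s^+\le kp_s$ and $p_{s+1}\le(1+k)p_s$.

If (15) holds for all these $s$, then $L\le P_{t_1+m}\le k(1+k)^{m-1}D$, which gives (13).

Otherwise let $s$ be the first index at which (15) fails. Then $a_s>0$, $\alpha^mw_ma_s>r_s$, and $r_s\le p_s\le(1+k)^{m-1}D$. Lemma 2(c) now forces
$$\eta_s\le\alpha^{-m}r_s\le k(1+k)^{m-1}D .$$
Inserting this in (14) gives (13). ∎

**Lemma 4.** *Put $z_t=z(r_t)$ and $E_t=E_t(z_t)$. There are $C_1<\infty$ and $\rho\in(0,1)$, depending only on $\alpha$ and the weights, such that $E_t\le C_1\rho^t\omega$ for all $t$.*

**Proof.** Let $\Lambda=1+\alpha+\dots+\alpha^{m-1}$. Since the weights are nonincreasing, $\beta_j\le\Lambda w_j$.

Take $c\in Z$ as in Lemma 1 for $r=r_t$. By symmetry assume $z_t\le r_t\le c$, so that $L_t(z_t)=N_t(z_t)$ and $L_t(c)=P_t(c)$. Combining (6), (9) and (10),
$$\begin{aligned}E_t&\le\sum_j\beta_j\big(|a_{t-j}-z_t|+|c-a_{t-j}|-|c-z_t|\big)\\&=2\sum_j\beta_j\big((a_{t-j}-z_t)^-+(a_{t-j}-c)^+\big)\\&\le2\Lambda\big(L_t(z_t)+M_t\big).\end{aligned} \tag{16}$$
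In particular $E_0\le4\Lambda\omega$. We now compare $E_{t+1}$ with $E_t$.

*Case 1: $z_{t+1}=z_t$.* We have $\sum_jw_j|a_{t-j}-z|=|r_t-z|+2L_t(z)$, so the second bracket in (8) is at least $2L_t(z)$. Using (16),
$$\alpha E_{t+1}=E_t-e_t(z_t)\le E_t-2L_t(z_t)\le(1-1/\Lambda)E_t+2M_t .$$
Hence $E_{t+1}\le qE_t+2M_t/\alpha$, where
$$q=\frac{\Lambda-1}{\alpha\Lambda}=\frac{1-\alpha^{m-1}}{1-\alpha^m}<1 .$$

*Case 2: $z_{t+1}\ne z_t$.* By symmetry assume $r_t<r_{t+1}$. The interval $[r_t,r_{t+1}]$ meets $Z$. Let $c$ now denote the largest point of $Z$ in it.

We claim that $a_t\le c$. Suppose that $a_t>c$. By Lemma 2(b) there is no barrier in $[r_t,a_t)$, so $Z$ does not meet $(r_t,a_t)$, and $c=r_t$. Thus $r_{t+1}$ lies in the component $I$ of $A\setminus Z$ whose left endpoint is $c$. By Lemma 2(a),
$$G(a_t)\ge F(a_t)\ge G(c)+\ell(a_t-c).$$
As $G$ is $\ell$-Lipschitz, it has slope $\ell$ throughout $[c,a_t]$. The vertex of $I$ is therefore $c$, and $z_{t+1}=c=z_t$. This contradiction proves the claim.

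By the claim, (12) and $r_t\le c\le r_{t+1}$,
$$N_{t+1}(c)\le P_{t+1}(c)\le P_t(c)=L_t(c)\le M_t .$$
Since $P_{t+1}(\cdot)$ is nonincreasing and $N_{t+1}(\cdot)$ is nondecreasing, $L_{t+1}(z)\le M_t$ for every $z\in A$. Then (16) at $t+1$ gives $E_{t+1}\le4\Lambda M_t$.

In both cases $E_{t+1}\le qE_t+(4\Lambda/\alpha)M_t$. By Lemma 3, the assertion holds for any $\rho<1$ that exceeds both $q$ and $(K/(K+1))^{1/(3m)}$. ∎

**Proof of Theorem 1.** Let $e'$ and $e''$ be the two brackets in (8). We have
$$G(a_t)\ge F(a_t)=G(z)+\ell|a_t-z|-e',\qquad G(a_{t-j})\le G(z)+\ell|a_{t-j}-z| .$$
Since $\ell\le1$, it follows that
$$G(a_t)-\sum_jw_jG(a_{t-j})\ge\ell(|y_t|-e'')-e'\ge\ell|y_t|-e_t(z).$$
Take $z=z_t$, note that $e_t(z_t)\le E_t$, and sum using (3):
$$\ell\sum_{s=t}^{n-1}|y_s|\le\sum_j\tau_j\big(G(a_{n-j})-G(a_{t-j})\big)+\frac{C_1\rho^t\omega}{1-\rho}. \tag{17}$$

(i) The right side of (17) is bounded in $n$. Hence $\sum_t|y_t|<\infty$, and by (4) the sequence converges to some $a_*$. Take $t=0$ and let $n\to\infty$ in (17). As $\sum_j\tau_j\le m$,
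$$\sum_{s\ge0}|y_s|\le m\big(|a_*-a_{-1}|+\omega\big)+\frac{C_1\omega}{\ell(1-\rho)} .$$
With (4), this gives the bound on the total variation.

By (6), $\liminf_t(1-\alpha)U(x_t)\ge G(a_*)$. On the other hand $(1-\alpha)U(x_t)\le\sup_{s\ge t}F(a_s)$, whose limit is at most $F(a_*)$ because $F$ is u.s.c. Thus $a_*\in S$.

(ii) Put
$$Y_t=\sum_{s\ge t}y_s=\sum_j\tau_j(a_*-a_{t-j}),\qquad Q_t=\sum_j\tau_j\big(G(a_*)-G(a_{t-j})\big).$$
Twice the minimum in (ii) equals $\sum_{s\ge t}|y_s|-|Y_t|$. By (17), it suffices to bound $Q_t-\ell|Y_t|$ by a constant multiple of $\rho^t\omega$.

Let $t\ge m$ and $z=z_{t-m}$. By (9), $e_{t-j}(z)\le\alpha^{-m}E_{t-m}$ for $1\le j\le m$. Hence
$$G(a_{t-j})\ge G(z)+\ell|a_{t-j}-z|-\alpha^{-m}E_{t-m}.$$
Using also $G(a_*)\le G(z)+\ell|a_*-z|$ and the triangle inequality,
$$Q_t\le\ell\sum_j\tau_j\big(|a_*-z|-|a_{t-j}-z|\big)+m\alpha^{-m}E_{t-m}\le\ell|Y_t|+m\alpha^{-m}E_{t-m}.$$
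Lemma 4 gives the required bound.

For $t=0$, the numbers $a_*-a_{-j}$ either have a common sign or are all at most $\omega$ in absolute value. In both cases
$$Q_0\le\ell\sum_j\tau_j|a_*-a_{-j}|\le\ell|Y_0|+\ell m\omega .$$
The minimum in (ii) is nonincreasing in $t$, so enlarging $C$ covers $0<t<m$. ∎

## 4. Schemes under which oscillations persist

We first check that a penalty below the credit is insufficient for every memory. The perturbation used is familiar from pricing with gain-seeking consumers [10].

**Proposition 2.** *Let $0\le\delta<\gamma$, with any positive weights. If $f$ is differentiable on $A$, with $f'(0)\ge0$ and $f'(b)\le-\delta$, then no optimal sequence converges.*

**Proof.** Suppose that an optimal sequence tends to $a_*$. Replace $a_t$ by $c\in A$ and let $t\to\infty$. Since $y_t\to0$, optimality gives
$$f(c)-f(a_*)+h(c-a_*)+Wh(a_*-c)\le0 .$$
Therefore $f'(a_*)\le W\delta-\gamma$ if $a_*<b$, and $f'(a_*)\ge W\gamma-\delta$ if $a_*>0$. The first inequality excludes $a_*=0$, and the second excludes $a_*=b$. Together they give $(1+W)(\gamma-\delta)\le0$, which excludes the interior. ∎

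The next result concerns weights that may increase with age.

**Proposition 3.** *Let $\delta>\gamma$ and $m\ge2$, with any positive weights, and put $\bar w=\max_{j<m}w_j$.*

*(a) If $(1-\alpha)w_m\ge\bar w$, there are a quadratic $f$ and a history from which a sequence of least period $m$ is optimal. If the inequality is strict, $f$ can be chosen so that this is the only optimal sequence.*

*(b) There is $\alpha_0<1$, depending only on the weights, such that every optimal sequence converges when $\alpha>\alpha_0$.*

*(c) For $m=2$, all optimal sequences converge, for all $f$ and $x_0$, if and only if $(1-\alpha)w_2<w_1$.*

**Proof.** (a) Rescale so that $b=1$. Put $\Delta=w_m-\bar w/(1-\alpha)\ge0$ and $\varepsilon=(1-\alpha)\Delta/2$. Choose $f$ so that
$$F(a)=(1+W-2w_m+2\varepsilon)\,a-9a(1-a).$$
The coefficient in parentheses has absolute value below 2. Suppose a term $a_t$ is at distance $v\in(0,1/2]$ from the nearer endpoint of $A$. Moving it there increases $J$ by at least $\alpha^t\big(9v/2-2v-(1+W)v\big)>0$. Optimal sequences thus take only the values 0 and 1.

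Let $x_0$ consist of a single 1 and $m-1$ zeros. For a sequence of zeros and ones, $|y_t|=a_t+r_t-2a_tr_t$. By (2), up to an additive constant,
$$J/2=\sum_t\alpha^ta_t(r_t-w_m)+\varepsilon\sum_t\alpha^ta_t. \tag{18}$$

Let $\nu_t$ be the number of ones in $x_t$, and let $\psi(\nu)=(\nu-1)^+\bar w/(1-\alpha)$. Call $t$ *new* if $a_t=1$ and $a_{t-m}=0$. Then
$$a_t(r_t-w_m)+\alpha\psi(\nu_{t+1})\le\psi(\nu_t)-\Delta\,\mathbf 1\{t\text{ is new}\}. \tag{19}$$
There are three cases to check.

- If $a_t=0$, then $\nu_{t+1}\le\nu_t$.
- If $a_t=a_{t-m}=1$, then $\nu_{t+1}=\nu_t$ and $r_t-w_m\le(\nu_t-1)\bar w=(1-\alpha)\psi(\nu_t)$.
- If $t$ is new, then $\nu_{t+1}=\nu_t+1$ and $r_t\le\nu_t\bar w$. The left side is at most $\nu_t\bar w/(1-\alpha)-w_m\le\psi(\nu_t)-\Delta$.

Since $\psi(\nu_0)=0$, summing (19) bounds the first sum in (18) by $-\Delta\sum_{t\text{ new}}\alpha^t$. For the periodic sequence $a_t=a_{t-m}$, that first sum is zero.

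Any other sequence with no new period lies termwise below the periodic one. It is no better, and it is strictly worse if $\varepsilon>0$. A sequence whose first new period is $n$ lies below the periodic one before $n$. It loses at least $\Delta\alpha^n$ in the first term of (18), and gains at most $\varepsilon\alpha^n/(1-\alpha)=\Delta\alpha^n/2$ in the second. This proves (a).

(b) Apply (6) at $t+1$ with $c=a_t$, and use $U(x_t)=F(a_t)-|y_t|+\alpha U(x_{t+1})$. We obtain
$$|y_t|\le U(x_{t+1})-U(x_t)+(1-\alpha)\sum_j\beta_j|a_t-a_{t+1-j}|. \tag{20}$$
The last sum is at most $m(|d_t|+\dots+|d_{t+2-m}|)$, and $U$ is bounded. Summing (20) and applying (4) shows that $\sum_t|d_t|<\infty$ whenever $(1-\alpha)m^2C_w<1$.

(c) Necessity follows from (a). For $m=2$, the last term of (20) is $(1-\alpha)w_2|d_t|$, while $|y_t|\ge|d_t|-w_2|d_{t-1}|$. Hence
$$\big(w_1-(1-\alpha)w_2\big)\sum_{t=0}^n|d_t|\le U(x_{n+1})-U(x_0)+w_2\omega,$$
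which proves sufficiency. ∎

Part (a) applies, for small $\alpha$, to weights arbitrarily close to $1/m$. For $m\ge2$ the ordinary moving average thus lies on the boundary of the set of averages for which the penalty works at every discount factor.

## 5. A numerical illustration

Take the data of [7]: three equal weights, $\alpha=0.9$, $\gamma=0.5$, $b=4$ and $f(a)=2\ln(1+a)-a$. Suppose that a penalty $\delta=0.6$ is introduced when the firm is at the state $x_0=(3.000,\,0.784,\,0.593)$ of its five-period cycle. Here $\ell=0.187$, and
$$S=\{c:\gamma\ell\le-f'(c)\le\delta\ell\}\approx[1.206,\,1.253].$$

Since $h(y)=\min_{\gamma\le\sigma\le\delta}\sigma y$ and $f$ is concave, a sequence is optimal if there are $\sigma_t\in[\gamma,\delta]$ with
$$h(y_t)=\sigma_ty_t,\qquad -f'(a_t)=\sigma_t-\sum_j\alpha^jw_j\sigma_{t+j}.$$
We solved these conditions approximately with $\sigma_0=\delta$, $\sigma_1=\sigma_2=\gamma$ and $y_t=0$ for $t\ge3$. The remaining multipliers are $\sigma_3\approx0.537$, $\sigma_4\approx0.513$, $\sigma_5\approx0.517,\dots$, with limit about $0.519$. Table 1 gives the rounded schedule, which is not used in any proof.

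**Table 1**

| Period | RDE with $\delta=0$, from [7] | RDE with $\delta=0.6$ |
|---|---|---|
| 0 | 0.558 | 1.453 |
| 1 | 2.078 | 1.175 |
| 2 | 3.000 | 1.162 |
| 3 | 0.784 | 1.263 |
| 4 | 0.593 | 1.200 |
| 5 | 0.558 | 1.209 |
| 6 | 2.078 | 1.224 |
| limit | none | 1.215 |

The firm pays a small penalty once and collects the credit twice. It then spends exactly its base, which produces a damped oscillation toward a point of $S$.

## 6. Conclusion

For nonincreasing weights, the threshold $\delta=\gamma$ found in [7] remains the dividing line for every memory. Above it all optimal sequences converge. At it a constant sequence is optimal. Below it there are smooth, strictly concave profit functions for which no optimal sequence converges. A government using such weights can therefore rule out cycles in this model without knowing the firm's profit function or discount factor.

Two questions remain open. The first is the exact set of weights and discount factors that guarantee convergence when $m\ge3$. The second is whether convergence extends to other concave incentives, such as a penalty combined with a capped credit, since our proof uses the fact that $h$ has a single kink, at zero.
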